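# Non-oblivious Strategy Improvement with Merged Snares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-oblivious strategy improvement for the 0-mean partition problem in mean-payoff games. Fearnley argued that remembering snares makes strategy improvement polynomial on Friedmann's examples, and asked for a snare-based algorithm for mean-payoff games that is polynomial in the number of vertices and snares. We give one, and we show that it can remain fast when there are exponentially many snares. Our algorithm merges the snares that it meets into strongly connected subgraphs whose cycles are all positive, which we call nets. Two nets conflict if their union has a non-positive cycle. On a game with $n$ vertices, $m$ edges, $k$ strongly connected snares, and at most $\lambda$ pairwise conflicting nets, the algorithm stops within $(n+1)(\min\{k,m\lambda\}+1)$ rounds and uses $O(n^2m^2\lambda^2\log n)$ operations, whatever the weights. We also bound the number of rounds in terms of the number of escape sets. These parameters can be exponential, so we do not improve the worst-case exponent of the recent polynomial algorithms for general games.

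## 1 Introduction

In a mean-payoff game, two players called Max and Min move a token around a weighted graph and compete over the long-run average weight. Parity games reduce to these games. Strategy improvement solves them by keeping a strategy for Max, evaluating it against Min's best reply, and switching edges that the evaluation shows to be profitable. We work with the version of Björklund and Vorobyov [2], which finds the vertices of positive value.

The running time depends on the policy that selects the edges to switch. Friedmann [8] proved exponential lower bounds for the all-switches policy and for Schewe's optimal policy [13]. For the greedy policy on energy games, Dorfman, Kaplan, and Zwick recently proved an upper bound of $O(n2^n)$ iterations [5].

Fearnley [6] traced Friedmann's lower bounds to *snares*, which are subgames that Max wins unless Min leaves them. His non-oblivious algorithms record snares and reuse them, and he argued that this makes them polynomial on Friedmann's examples. He also announced an algorithm for parity games that is polynomial in the number of vertices and snares. He left open the mean-payoff case, and he pointed out that the number of snares is a poor measure of difficulty, since it can be exponential even when every weight is positive. Friedmann later gave a superpolynomial lower bound for snare memorization [9]. Related structures appear in van Dijk's tangle learning for parity games [4] and in the quasi-dominion algorithm for mean-payoff games [1].

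In 2026, OpenAI showed that mean-payoff games can be solved in strongly polynomial time, by a recursive price search that is described in [3, 7]. The degree is very large. The best explicit published bound that we know is Comin's $O(m+n^{58.70})$ operations [3], which builds on work of Hajiaghayi and Mittal. The existence of a polynomial algorithm is therefore settled. What remains of Fearnley's problem is whether remembering snares gives strategy improvement a general guarantee, and whether that guarantee can have low degree.

**Our contributions.** We give a deterministic non-oblivious algorithm that only ever switches profitable edges. Earlier snare-based algorithms remember one strategy for each snare. Ours takes the union of intersecting snares for as long as all cycles stay positive, and later computes the best way to play in that union. One union can represent exponentially many snares, including snares that the algorithm has never seen.

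Where the claim in [6] concerns particular examples, our bounds hold for every mean-payoff game, from any admissible starting strategy.

- The algorithm takes at most $(n+1)(k+1)$ rounds, where $k$ counts strongly connected snares. This solves Fearnley's problem.
- It takes at most $(n+1)(m\lambda+1)$ rounds, where $\lambda$ is the largest number of pairwise conflicting nets. We can have $\lambda=1$ when $k$ is exponential.
- It takes $O((e+n)n^3\log n)$ rounds, where $e$ counts the escape sets of strongly connected snares.

With $\ell=\min\{k+1,\lambda\}$, the total cost is $O(n^2m^2\ell^2\log n)$ operations. For the 0-mean partition this beats the bound of [3] whenever $\ell\le n^{26}$, and it is $O(n^6\log n)$ when $\ell$ is bounded. We do not prove a polynomial bound in $n$ alone. Finally, we use Friedmann's construction to show that Fearnley's augmented all-switches policy can take exponential time even when $k\le n$ and $\lambda=1$.

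Several ingredients come from earlier work. Tangle learning also records strongly connected components [4]. Games with non-negative lengths were solved by Khachiyan, Gurvich, and Zhao [11], and Schewe's policy exploits the same tractable case [13]. Our third bound uses a geometric decrease argument in the style of [10], together with a lemma of Goemans that appears in [12]. All proofs are in the appendix.

## 2 Preliminaries

A mean-payoff game is a finite directed graph $(V,E)$ without dead ends, with a partition $V=V_{\rm Max}\cup V_{\rm Min}$ and weights $w:V\to\mathbb Z$. The owner of the current vertex chooses the next edge. The *0-mean partition problem* asks for the vertices from which Max can force a positive limiting average weight.

Following [2], we add a sink $s$ with no outgoing edges, and a retreat edge to $s$ from each Max vertex. Let $n=|V|\ge2$, and let $m$ count all edges, including the retreat edges. The weight of a walk $P=\langle v_0,\dots,v_r\rangle$ is $w(P)=\sum_{i<r}w(v_i)$. Cycles are always simple.

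A strategy $\sigma$ chooses a successor for each Max vertex. The graph $G_\sigma$ consists of the chosen edges and all edges of Min. We call $\sigma$ *admissible* if every cycle of $G_\sigma$ has positive weight. As in [2, 6], we start from an admissible strategy, which standard preprocessing provides.

The *valuation* $\operatorname{Val}^\sigma(v)$ is the least weight of a path from $v$ to $s$ in $G_\sigma$, or $\infty$ if there is no such path. If $y=\operatorname{Val}^\sigma$ and $y(v)<\infty$, then the *gap* of an edge $(v,u)$ is
$$\operatorname{gap}_y(v,u)=w(v)+y(u)-y(v).$$
Edges of $G_\sigma$ have non-negative gap. An edge of gap zero is *tight*, and each vertex of $V$ with finite valuation has a tight outgoing edge in $G_\sigma$. A Max edge of positive gap is *profitable*.

**Theorem 1 ([2]).** *Let $\sigma$ be admissible. Switching a non-empty set of profitable edges, at most one per vertex, gives an admissible strategy. No valuation decreases, and at least one increases. If $\sigma$ has no profitable edge, then $\operatorname{Val}^\sigma(v)=\infty$ exactly when Max can force a positive limiting average from $v$.*

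We call one such switch an *iteration*. The new valuation can be computed in $O(m\log n)$ operations by Dijkstra's algorithm, using the old gaps as lengths. The policy $\operatorname{All}$ switches every vertex that has a profitable edge to a successor of highest valuation, breaking ties by a fixed order. If it turns the valuation $y$ into $y'$, then
$$y'(v)\ge w(v)+y(u)\qquad\text{for every Max edge }(v,u).\tag{1}$$

## 3 Snares and Nets

In this section we recall snares, and then introduce the larger structures that our algorithm will remember.

**Definition 2 (Snare [6]).** Let $W\subseteq V$ be non-empty, and let $\chi$ choose a successor in $W$ for each Max vertex of $W$. The *graph* of $(W,\chi)$ consists of the edges of $\chi$ and all Min edges with both ends in $W$. The pair is a *snare* if every vertex of $W$ has an outgoing edge in this graph and every cycle of the graph is positive. Its *escapes* $\operatorname{Esc}(W)$ are the Min edges that leave $W$.

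A snare is *connected* if its graph is strongly connected. We write $k$ for the number of connected snares, and $e$ for the number of distinct escape sets that they have.

A strategy *contains* $(W,\chi)$ if it agrees with $\chi$. The *components* of an admissible strategy $\sigma$ are the strongly connected components of $G_\sigma$ that have at least one edge. Each component is the graph of a connected snare. Conversely, the graph of every connected snare contained in $\sigma$ lies inside a component.

If Max plays $\chi$, then Min must use an escape in order to reach the sink. Given a valuation $y$, we measure the cost of doing so from $v\in W$ by
$$\operatorname{Exit}^y_{W,\chi}(v)=\min_P\,\bigl(w(P)+y(u_P)\bigr).$$
Here $P$ ranges over the walks from $v$ that follow the graph of the snare and then take one escape, and $u_P$ is the last vertex of $P$. The minimum of the empty set is $\infty$.

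We now drop the requirement that Max has only one edge at each vertex.

**Definition 3 (Net).** A *net* is a strongly connected subgraph of the game that has at least one edge and in which every cycle is positive. Two nets *conflict* if their union has a cycle of weight at most zero. The *conflict number* $\lambda$ is the largest size of a family of pairwise conflicting nets, or $1$ if there are no nets.

The graph of a connected snare is a net. If two nets share a vertex and do not conflict, then their union is again a net.

Every net is a union of positive cycles. Hence $\lambda=1$ whenever the union of all positive cycles contains no non-positive cycle, although the game itself may have many of them. For example, a complete graph with positive weights has exponentially many connected snares, but it has $\lambda=1$. Our algorithm does not need to know $k$, $e$, or $\lambda$.

## 4 Using Nets To Guide Strategy Improvement

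We first give a procedure that obtains the benefit of every snare inside a net at once. We then describe how nets are learned.

Let $H$ be a net with $h$ vertices, and let $y$ be the valuation of an admissible strategy. Consider a game on $H$ in which Max may stop at any of his vertices and Min may take any of her edges outside $H$. In both cases the rest of the play is valued by $y$. To solve this game, set $z^0(v)=\infty$ on $H$ and define
$$
z^{i+1}(v)=
\begin{cases}
\max\Bigl\{y(v),\ w(v)+\max\limits_{(v,u)\in H}z^i(u)\Bigr\} & \text{if } v\in V_{\rm Max},\\[2mm]
w(v)+\min\Bigl\{\min\limits_{(v,u)\in H}z^i(u),\ \min\limits_{(v,u)\in E\setminus H}y(u)\Bigr\} & \text{if } v\in V_{\rm Min}.
\end{cases}\tag{2}
$$

**Proposition 4.** *We have $z^0\ge z^1\ge\dots\ge y$ on $H$, and $z^{h+1}=z^h$.*

The solution gives a strategy on $H$. As in Fearnley's procedure FixSnare, we move towards that strategy using profitable edges only.

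> **Algorithm 1:** $\operatorname{FixNet}(\sigma,y,H)$
>
> 1. Compute $z=z^h$ from (2).
> 2. For each Max vertex $v$ of $H$, let $\mu(v)$ be a successor in $H$ that maximizes $z$.
> 3. While some edge $(v,\mu(v))$ is profitable in $\sigma$, switch it.
> 4. Return $\sigma$.

**Proposition 5.** *Let $\sigma$ be admissible with $\operatorname{Val}^\sigma\ge y$. Then $\operatorname{FixNet}(\sigma,y,H)$ makes at most $h$ iterations. For every snare $(W,\chi)$ whose graph lies in $H$, the resulting valuation is at least $\operatorname{Exit}^y_{W,\chi}$ on $W$.*

The memory of our algorithm is a set $M$ of nets. A new component is merged with the nets that it meets until only conflicts remain.

> **Algorithm 2:** $\operatorname{Record}(C)$
>
> 1. Set $H:=C$.
> 2. While some $H'\in M$ shares a vertex with $H$ and does not conflict with it, remove $H'$ from $M$ and set $H:=H\cup H'$.
> 3. Add $H$ to $M$.

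We can now state the full algorithm. Each execution of the body of its loop is called a *round*.

> **Algorithm 3:** $\operatorname{Merge}(\sigma)$
>
> Set $M:=\emptyset$. While $\sigma$ has a profitable edge:
>
> 1. For each component $C$ of $\sigma$ in turn, call $\operatorname{Record}(C)$ unless $C$ is a subgraph of a net in $M$.
> 2. Set $y:=\operatorname{Val}^\sigma$.
> 3. Apply one iteration of $\operatorname{All}$ to $\sigma$.
> 4. For each $H\in M$, set $\sigma:=\operatorname{FixNet}(\sigma,y,H)$.
>
> Return $\sigma$.

By Theorem 1, the algorithm terminates and finds the 0-mean partition. We refer to each call of $\operatorname{Record}$ as a *discovery*. Merging is what allows us to bound the number of discoveries without counting snares.

**Proposition 6.** *At all times, each vertex lies in at most $\min\{k,\lambda\}$ nets of $M$. The total number of discoveries is at most $\min\{k,m\lambda\}$.*

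## 5 Bounding the Number of Rounds

### 5.1 Snares and Conflicts

Suppose that all components of some admissible strategy are already covered by the memory. We can show that the algorithm then reaches or exceeds the valuation of that strategy within $n$ rounds. A long run must therefore keep making discoveries.

**Proposition 7.** *A run of $\operatorname{Merge}$ with $D$ discoveries has at most $(n+1)(D+1)$ rounds.*

Combining this with Proposition 6 gives our main result.

**Theorem 8.** *For every mean-payoff game and every admissible starting strategy, $\operatorname{Merge}$ finds the 0-mean partition in at most*
$$(n+1)\bigl(\min\{k,m\lambda\}+1\bigr)$$
*rounds. With $\ell=\min\{k+1,\lambda\}$, it uses*
$$O\bigl(n^2m\,\ell\,(\min\{k,m\lambda\}+1)\log n\bigr)\subseteq O(n^2m^2\ell^2\log n)$$
*operations. Weights are only added, subtracted, and compared.*

### 5.2 Escape Sets

The same algorithm is fast when there are many conflicting snares but few escape sets. The reason is a converse to an observation in [6], where it is shown that a snare with expensive escapes yields a large improvement. We show that if a large improvement is possible and all profitable edges have small gaps, then such a snare must exist.

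**Proposition 9.** *Let $\sigma$ and $\sigma'$ be admissible, with valuations $y\le y'$ that are finite on the same set $F\subseteq V$. Let $g\ge0$ be a real upper bound on the gaps of the profitable edges of $\sigma$. If*
$$\sum_{v\in F}\bigl(y'(v)-y(v)\bigr)>n^2g,$$
*then $\sigma'$ contains a connected snare $(W,\chi)$ with $W\subseteq F$ and $\operatorname{Esc}(W)\ne\emptyset$, all of whose escapes have $\operatorname{gap}_y>g$.*

The condition on the gaps depends only on the escape set. The algorithm can therefore make progress with any remembered snare that has the same escapes, even if its strategy is different.

**Theorem 10.** *For every mean-payoff game and every admissible starting strategy, $\operatorname{Merge}$ terminates within $O((e+n)\,n^3\log n)$ rounds.*

## 6 Comparison With Back Edge Recording

In this section we show that Theorem 8 could not have been obtained by a better analysis of the algorithm in [6]. That algorithm, $\operatorname{Augment}(\alpha)$, extends an oblivious policy $\alpha$ and runs while all valuations are finite. It records a snare only when it sees a *profitable back edge*. This is a profitable edge $(v,u)$ such that the path from $u$ under the current strategy and Min's best response visits $v$. As long as nothing has been recorded, it behaves like $\alpha$.

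Back edges can be hidden by unrolling the game. For $q\ge2$, let $G^q$ have vertex set $V\times\mathbb Z_q$, with an edge from $(v,i)$ to $(u,i+1)$ for each original edge $(v,u)$. Owners and weights are inherited from $G$, and the sink is added as before. A strategy $\sigma$ lifts to a strategy $\sigma^q$ that makes the same choices in every layer.

**Proposition 11.** *Suppose that no positive cycle of $G$ has length divisible by $q$. Suppose also that $\operatorname{All}$, started from an admissible $\sigma$, takes $T$ iterations on $G$ with all valuations finite. If ties are broken as in $G$, then $\operatorname{Augment}(\operatorname{All})$ started from $\sigma^q$ records no snare and takes $T$ iterations on $G^q$.*

We apply this to Friedmann's parity games for the all-switches policy [8], using two properties of that construction.

1. The game with $b$ bits has $O(b)$ vertices. The policy $\operatorname{All}$ takes $2^{\Omega(b)}$ iterations, during which every play against the best response ends in a fixed self-loop of lowest, odd, priority.
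2. The bits are vertex-disjoint cycles of length two, and every closed walk that does not stay on one bit has odd largest priority. Apart from the self-loop, such a walk is dominated by the odd entry vertex of the highest bit that it enters.

Give a vertex of priority $p$ the weight $(-B)^p$, where $B$ exceeds three times the number of vertices. Let Max retreat at the self-loop, and place a vertex of very large weight in front of it so that no other retreat edge is ever profitable. The resulting mean-payoff game $G$ has the same run of $\operatorname{All}$.

The positive cycles of $G^3$ are $b$ disjoint cycles of length six, so $G^3$ has $k\le b$ and $\lambda=1$. On this game $\operatorname{Augment}(\operatorname{All})$ takes $2^{\Omega(b)}$ iterations by Proposition 11, while $\operatorname{Merge}$ takes $O(b^2)$ rounds by Theorem 8. The same bound for $\operatorname{Merge}$ holds on $G$ itself.

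## 7 Conclusions and Further Work

We have turned snare memorization into a method with a low-degree parameterized guarantee on all mean-payoff games. A superpolynomial lower bound for our algorithm would need superpolynomially many pairwise conflicting nets, and also superpolynomially many escape sets.

We expect that such games exist, but we have not constructed them. It would also be interesting to replace $\lambda$ by the least number of nets needed to cover all connected snares. The obstacle is that an early merge can prevent a more useful one later. Finally, nets could be allowed to contain a limited number of non-positive cycles, provided that the game in (2) can still be solved quickly.

## References

1. M. Benerecetti, D. Dell'Erba, and F. Mogavero. Solving mean-payoff games via quasi dominions. *Information and Computation*, 297:105151, 2024.
2. H. Björklund and S. Vorobyov. A combinatorial strongly subexponential strategy improvement algorithm for mean payoff games. *Discrete Applied Mathematics*, 155(2):210–229, 2007.
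3. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
4. T. van Dijk. Attracting tangles to solve parity games. In *CAV*, 2018. arXiv:1804.01023.
5. D. Dorfman, H. Kaplan, and U. Zwick. Improved bounds for strategy improvement algorithms for energy games. In *ESA*, pages 140:1–140:18, 2026.
6. J. Fearnley. Non-oblivious strategy improvement. arXiv:1003.2976, 2010.
7. J. Fearnley. How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217, 2026.
8. O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science*, 7(3), 2011.
9. O. Friedmann. A superpolynomial lower bound for strategy iteration based on snare memorization. *Discrete Applied Mathematics*, 161, 2013.
10. T. D. Hansen, P. B. Miltersen, and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *Journal of the ACM*, 60(1), 2013.
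11. L. Khachiyan, V. Gurvich, and J. Zhao. Extending Dijkstra's algorithm to maximize the shortest path by node-wise limited arc interdiction. In *CSR*, LNCS 3967, pages 221–234, 2006.
12. T. Radzik. Newton's method for fractional combinatorial optimization. In *FOCS*, 1992.
13. S. Schewe. An optimal strategy improvement algorithm for solving parity and payoff games. In *CSL*, LNCS 5213, pages 369–384, 2008.

## A Proofs for Section 4

### A.1 Proof of Proposition 4

The right-hand side of (2) is monotone in $z^i$, and $z^1\le z^0$, so the sequence is non-increasing. We have $z^i\ge y$ by induction. This is explicit at Max vertices, and at Min vertices it follows from $y(v)=w(v)+\min_{(v,u)\in E}y(u)$.

Suppose that $i\ge1$ and $z^{i+1}(v)<z^i(v)$. We claim that some edge $(v,u)$ of $H$ satisfies
$$z^i(u)<z^{i-1}(u)\qquad\text{and}\qquad z^{i+1}(v)\ge w(v)+z^i(u).$$

If $v$ belongs to Max, then $z^i(v)>y(v)$. Hence $z^i(v)=w(v)+z^{i-1}(u)$ for some edge $(v,u)$ of $H$, and
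$$w(v)+z^i(u)\le z^{i+1}(v)<w(v)+z^{i-1}(u).$$
If $v$ belongs to Min, then the terms of (2) that involve $y$ have not changed. The new minimum is therefore attained on an edge $(v,u)$ of $H$, and
$$w(v)+z^i(u)=z^{i+1}(v)<z^i(v)\le w(v)+z^{i-1}(u).$$
This proves the claim.

Now suppose that $z^{h+1}\ne z^h$. Applying the claim repeatedly gives a walk $v_{h+1},v_h,\dots,v_1$ in $H$ on which each $z^i(v_i)$ is finite and $z^{i+1}(v_{i+1})\ge w(v_{i+1})+z^i(v_i)$. Some vertex repeats, say $v=v_i=v_j$ with $i>j$. The closed walk between the two visits has positive weight, so $z^i(v)>z^j(v)$. This is impossible because the sequence is non-increasing. ∎

### A.2 Proof of Proposition 5

Each vertex is switched at most once, so there are at most $h$ iterations. Let $y'\ge y$ be the final valuation. We show that $y'\ge z$ on $H$, and then that $z\ge\operatorname{Exit}^y_{W,\chi}$ on $W$.

Take a vertex $v$ of $H$. We may assume that $y'(v)<\infty$. Build a walk from $v$ by applying the following rules at the current vertex $x$.

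- If $x$ belongs to Max and $z(x)=y(x)$, stop.
- If $x$ belongs to Max and $z(x)>y(x)$, move to $\mu(x)$.
- If $x$ belongs to Min, take an edge that is tight for $y'$. If this edge is not in $H$, stop after taking it.

No edge of $\mu$ is profitable when the procedure ends. Every step $(x,x')$ therefore satisfies $y'(x)\ge w(x)+y'(x')$, and in particular $y'$ stays finite along the walk. The walk cannot close a cycle in $H$, since that cycle would have weight at most zero. So it stops. Call the walk $P$ and its last vertex $u$. Then
$$y'(v)\ge w(P)+y'(u)\ge w(P)+y(u).$$

By Proposition 4, $z$ is a fixed point of (2). Each step $(x,x')$ of $P$ inside $H$ thus satisfies $z(x)\le w(x)+z(x')$. At the end, either we stopped at a Max vertex with $z(u)=y(u)$, or the last edge $(x,u)$ is outside $H$ and $z(x)\le w(x)+y(u)$. In both cases $z(v)\le w(P)+y(u)\le y'(v)$.

Next write $b=\operatorname{Exit}^y_{W,\chi}$. By definition, $b(v)\le w(v)+b(u)$ for each edge $(v,u)$ of the graph of the snare, and $b(v)\le w(v)+y(u)$ for each escape $(v,u)$. We prove $z^i\ge b$ on $W$ by induction, the case $i=0$ being trivial.

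At a Max vertex $v\in W$, the edge $(v,\chi(v))$ lies in $H$, so
$$z^{i+1}(v)\ge w(v)+b(\chi(v))\ge b(v).$$
At a Min vertex $v\in W$, consider the term of (2) for an edge $(v,u)$. If $u\in W$, then the edge lies in $H$, and the term is at least $w(v)+b(u)$. Otherwise the edge is an escape. Since $z^i\ge y$, the term is then at least $w(v)+y(u)$, whether or not the edge lies in $H$. Every term is therefore at least $b(v)$. ∎

### A.3 Proof of Proposition 6

The procedure $\operatorname{Record}$ maintains the following invariant: every member of $M$ is a net, and any two members that share a vertex conflict. Each vertex therefore lies in at most $\lambda$ members.

Once a component has been recorded, it remains a subgraph of some member of $M$, and so it is never recorded again. Since every component is the graph of a connected snare, there are at most $k$ discoveries, and $|M|\le k$.

It remains to prove the bound $m\lambda$. By following the merges, assign each discovered component, and each net that is ever in $M$, to the member of the final memory that absorbs it. Fix a final member $H^*$, and consider the discovery of a component $C$ assigned to $H^*$. Let $H_1,\dots,H_r$ be the members of $M$ just before this discovery that are assigned to $H^*$. Their union is the union of the earlier components assigned to $H^*$.

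The nets $H_i$ are subgraphs of the net $H^*$, so no two of them conflict. By the invariant they are vertex-disjoint. The component $C$ is connected and lies in no single $H_i$, so it has an edge outside their union. Thus each discovery assigned to $H^*$ contributes a new edge of $H^*$.

The number of discoveries is consequently at most the sum of the edge counts of the final members. Each edge lies in at most $\lambda$ of them, so this sum is at most $m\lambda$. ∎

## B Proofs for Section 5

Number the rounds $0,\dots,T-1$. Round $t$ turns $\sigma_t$ into $\sigma_{t+1}$, and we write $y_t=\operatorname{Val}^{\sigma_t}$. Valuations never decrease within a round, so (1) and Proposition 5 give two facts.

**(R1)** For every Max edge $(v,u)$ we have $y_{t+1}(v)\ge w(v)+y_t(u)$.

**(R2)** If the graph of a snare $(W,\chi)$ lies in a member of $M$ after step 1 of round $t$, then $y_{t+1}\ge\operatorname{Exit}^{y_t}_{W,\chi}$ on $W$.

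### B.1 Proof of Proposition 7

Suppose that, for some $t\ge0$, the rounds $t+1,\dots,t+n+1$ all exist and make no discovery. Put $\rho=\sigma_{t+n+1}$ and $a=\operatorname{Val}^\rho$. Every component of $\rho$ then lies in a member of $M$ already after step 1 of round $t$.

List all strongly connected components of $G_\rho$ other than the sink as $C_1,\dots,C_r$, including those without edges. Choose the order so that every edge of $G_\rho$ leaving $C_i$ leads to the sink or to an earlier set. We prove by induction that $y_{t+i}\ge a$ on $C_1\cup\dots\cup C_i$. By monotonicity it suffices to consider $v\in C_i$.

If $C_i$ has no edge and $v$ belongs to Max, then (R1) gives
$$y_{t+i}(v)\ge w(v)+y_{t+i-1}(\rho(v))\ge w(v)+a(\rho(v))=a(v).$$

If $C_i$ has no edge and $v$ belongs to Min, then all successors of $v$ lie in earlier sets, and
$$y_{t+i}(v)=w(v)+\min_{(v,u)\in E}y_{t+i}(u)\ge a(v).$$

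Otherwise $C_i$ is the graph of a snare to which (R2) applies. Each walk $P$ in the definition of $\operatorname{Exit}$ is a walk of $G_\rho$ that ends in an earlier set, so
$$w(P)+y_{t+i-1}(u_P)\ge w(P)+a(u_P)\ge a(v).$$
Hence $y_{t+i}(v)\ge a(v)$ in this case too.

Since $r\le n$, we obtain $y_{t+n}\ge y_{t+n+1}$. This contradicts the strict improvement made in round $t+n$. Every $n+1$ consecutive rounds among $1,\dots,T-1$ therefore include a discovery, which gives $T-1<(n+1)(D+1)$. ∎

### B.2 Proof of Theorem 8

The bound on rounds follows from Propositions 6 and 7. For the cost, recall that each vertex lies in at most $\ell$ members of $M$. Counted with multiplicity, the members therefore have at most $n\ell$ vertices, and these vertices have at most $m\ell$ outgoing edges in the game.

In one round, we can find the components in $O(m)$ operations. Each component needs to be compared only with the nets through one of its vertices, which costs $O(m\ell)$ in total. The computations of (2) cost $O(nm\ell)$. There are at most $1+n\ell$ iterations, each costing $O(m\log n)$. Apart from discoveries, a round therefore costs $O(nm\ell\log n)$.

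During a call of $\operatorname{Record}$ the net $H$ only grows, so a net that conflicts with $H$ continues to do so. Each of the at most $n\ell$ members of $M$ is thus tested at most once. A test costs $O(nm)$: run the Bellman–Ford algorithm to look for a negative cycle, and if there is none, look for a cycle among the edges of zero reduced length. A discovery therefore costs $O(n^2m\ell)$.

The initial valuation costs $O(nm)$. With $D$ discoveries, the total is $O(n^2m\ell(D+1)\log n)$, and $D\le\min\{k,m\lambda\}\le m\ell$. ∎

### B.3 Proof of Proposition 9

Put $\delta=y'-y$ on $F\cup\{s\}$. Then $\delta\ge0$ and $\delta(s)=0$, while the largest value of $\delta$ exceeds $ng$. There are at most $n+1$ values, so two consecutive values in sorted order differ by more than $g$. Let $U\subseteq F$ be the set of vertices above this jump.

Let $(v,u)$ be an edge of $G_{\sigma'}$ with $v\in U$ and $u\notin U$. If $y(u)=\infty$, then its gap for $y$ is infinite. Otherwise
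$$\operatorname{gap}_y(v,u)=\operatorname{gap}_{y'}(v,u)+\delta(v)-\delta(u)>g.$$
Thus every edge of $G_{\sigma'}$ that leaves $U$ has $\operatorname{gap}_y>g$.

By the choice of $g$, no edge chosen by $\sigma'$ leaves $U$. Each Min vertex of $U$ has an edge that is tight for $y$, and this edge also stays in $U$. The subgraph of $G_{\sigma'}$ induced by $U$ therefore has no dead ends.

Let $W$ be a strongly connected component of this subgraph that no edge of the subgraph leaves, and let $\chi$ be the restriction of $\sigma'$ to $W$. Since $\sigma'$ is admissible, $(W,\chi)$ is a connected snare. Its escapes all leave $U$, so their gaps exceed $g$. It has an escape because $y'$ is finite on $W$. ∎

### B.4 Proof of Theorem 10

Let $F_t\subseteq V$ be the set on which $y_t$ is finite. Call an index $t\in\{0,\dots,T\}$ *critical* if one of the following holds:

- $t=0$;
- $F_t\ne F_{t-1}$;
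- for some escape set, $\sigma_t$ is the first of $\sigma_0,\dots,\sigma_T$ to contain a connected snare with that escape set.

There are at most $1+n+e$ critical indices. It suffices to show that $j-i=O(n^3\log n)$ whenever none of $i+1,\dots,j$ is critical. On such an interval $F_t$ is a fixed set $F$. Define
$$\Delta_t=\sum_{v\in F}\bigl(y_j(v)-y_t(v)\bigr),$$
which is positive for $i\le t<j$.

Fix $t$ with $i\le t<j$, and put $g=\Delta_t-\Delta_{t+1}$. No vertex of $F$ gains more than $g$ in round $t$. By (R1), every profitable edge of $\sigma_t$ has gap at most $g$. We claim that $\Delta_t\le n^2g$.

Suppose not. Proposition 9 gives a connected snare in $\sigma_j$ with a non-empty escape set $X$, where every edge of $X$ starts in $F$ and has gap greater than $g$ for $y_t$. The first strategy to contain a connected snare with escape set $X$ has a critical index, which must be at most $i$. Let $(W,\chi)$ be that snare. Its graph lies in a component of that strategy, and hence in a member of $M$ after step 1 of round $t$. So (R2) applies to it.

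The set $W\cap F$ is non-empty, because it contains the sources of the edges in $X$. There is a vertex $v\in W\cap F$ such that
$$w(Q)+y_t(x)\ge y_t(v)$$
for every walk $Q$ in the graph of the snare from $v$ to a vertex $x\in F$. Indeed, if every vertex of $W\cap F$ had a walk violating this inequality, then concatenating such walks would produce a closed walk of negative weight in the snare.

Each walk in the definition of $\operatorname{Exit}^{y_t}_{W,\chi}(v)$ consists of such a walk $Q$ followed by an edge $(x,u)\in X$. Its value is
$$w(Q)+y_t(x)+\operatorname{gap}_{y_t}(x,u)>y_t(v)+g.$$
By (R2), the vertex $v$ gains more than $g$ in round $t$. This contradiction proves the claim.

It follows that $\Delta_{t+1}\le(1-n^{-2})\Delta_t$, so $\Delta_t$ at least halves every $n^2$ rounds. We finish with a counting proof of Goemans' bound [12]. Let $q=\lceil(j-i)/n^2\rceil$, and consider the $q$ positive numbers
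$$\Delta_i,\ \Delta_{i+n^2},\ \dots,\ \Delta_{i+(q-1)n^2}.$$
Each exceeds the sum of all later ones, so they have $2^q$ distinct subset sums. A finite valuation is the weight of a simple path, so each $\Delta_t$ is an integer combination of the $n$ vertex weights with coefficients in $[-n,n]$. Each subset sum is such a combination with coefficients in $[-qn,qn]$. Therefore $2^q\le(2qn+1)^n$, which gives $q=O(n\log n)$ and $j-i=O(n^3\log n)$. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 11

Let $\rho$ be a strategy in the run of $\operatorname{All}$ on $G$. Walks of $G^q_{\rho^q}$ project to walks of $G_\rho$ of the same weight, and every walk of $G_\rho$ lifts starting from any layer. Hence $\rho^q$ is admissible and
$$\operatorname{Val}^{\rho^q}(v,i)=\operatorname{Val}^\rho(v).$$
In particular, each edge has the same gap as its projection, and the run of $\operatorname{All}$ on $G^q$ is the lift of its run on $G$.

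Suppose that $\rho^q$ has a profitable back edge. Together with the tight path from its head to its tail, this edge forms a cycle of positive weight in $G^q$. The length of this cycle is divisible by $q$.

The tight path projects to a tight walk of $G_\rho$. That walk cannot repeat a vertex, because $G_\rho$ has no closed walk of weight zero. The cycle therefore projects to a simple positive cycle of $G$ of the same length, contrary to the assumption on $q$.

So no strategy in the lifted run has a profitable back edge. By induction, $\operatorname{Augment}(\operatorname{All})$ never records a snare and follows that run for all $T$ iterations. ∎
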